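# Order-Optimal Provisioning of Hybrid Data Centers with Deferrable Unit Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid data center draws power from on-site generators and from the grid, and it pays to start each server and each generator. Tu, Lu, Chen and Sitaraman gave an online algorithm for such a data center whose competitive ratio is linear in $\rho$, the maximum grid price divided by the unit cost of on-site energy. They left deferrable workloads open. We determine, up to constant factors, how far the dependence on $\rho$ can be lowered when work is deferrable.

We consider unit jobs that may each wait $D$ slots, where $D$ is at least the break-even time of a server and of a generator. Servers draw a fixed power, each generator can supply a whole number of servers, and the grid price is never below the on-site unit cost. Let $w$ be the look-ahead and let $\delta=D/(w+1)\ge\rho$. In the worst case over the hardware parameters, the best competitive ratio is $\Theta(\min\{\rho,(\rho\delta)^{1/3}\})$ for deterministic algorithms and $\Theta(\min\{\rho,\sqrt{\rho\log\delta}\})$ for randomized algorithms. If the grid price is constant, both ratios are $\Theta(\sqrt\rho)$. The lower bound in this last case needs only one generator and two batches of jobs.

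## 1 Introduction

A data center that produces some of its own power has two linked decisions to make: how many servers to keep on, and how many generators to run for them. Tu, Lu, Chen and Sitaraman [1] formulated the joint problem and proposed the online algorithm DCMON. Their bound on its competitive ratio lies between $\rho$ and $6\rho$, where

$$\rho=\frac{P_{\max}}{c_o+c_m/L}$$

compares the highest grid price with the unit cost of a fully loaded generator. The factor $\rho$ comes from optimizing servers and generators one after the other, and it remains in the bound for every look-ahead.

In [1], work must be served in the slot in which it arrives. The authors propose deferrable workloads as a direction for further study. Deferral lets a data center wait for a low price, spread a burst over its on-site capacity, or collect enough jobs to justify starting a generator. The offline optimum gains the same options and knows when to use them. It is therefore not clear whether an online algorithm can do better than a factor $\rho$.

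**Online vs. offline algorithms.** An offline algorithm knows all arrivals and prices. An online algorithm with look-ahead $w$ knows the hardware parameters and, in slot $t$, the inputs up to slot $t+w$. It is $R$-competitive if its cost is at most $R$ times the offline optimum on every input. For a randomized algorithm we use the expected cost, and the input does not depend on the algorithm's coins.

**Our contributions.** We work in the model of Section 2: unit jobs with a common deferral limit $D$, fixed-power servers, integer generator capacity, grid prices no lower than the on-site unit cost, and $D$ at least the two break-even times. Table 1 summarizes the results.

- We prove a deterministic lower bound that grows with the cube root of $\delta=D/(w+1)$, and a randomized lower bound that grows with $\sqrt{\log\delta}$, in both cases until order $\rho$ is reached.
- We prove that on-site generation forces a ratio of $\Omega(\sqrt\rho)$ even if the grid price never changes, provided $\delta\ge\sqrt\rho$. Without generators, this case has a constant ratio.
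- We give an algorithm, DEFON, that matches all three bounds for $\delta\ge\rho$. It handles arbitrary arrival sequences, any number of generators, and both kinds of startup cost.

| Grid price | Deterministic | Randomized |
|---|---|---|
| Time-varying | $\Theta(\min\{\rho,(\rho\delta)^{1/3}\})$ | $\Theta(\min\{\rho,\sqrt{\rho\log\delta}\})$ |
| Constant | $\Theta(\sqrt\rho)$ | $\Theta(\sqrt\rho)$ |

*Table 1: Optimal competitive ratios for $\delta\ge\rho$, in the worst case over the hardware parameters allowed in Section 2.*

In this range, a ratio linear in $\rho$ is unavoidable for deterministic algorithms exactly when $\delta=\Omega(\rho^2)$. For randomized algorithms it is unavoidable only when $\delta$ is exponential in $\rho$. Ratios linear in the price ratio were already known for related single-workload problems with an unbounded horizon [10, 11]; Section 5 gives the comparison.

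## 2 The Cost Minimization Problem with Deferral

### 2.1 Model Assumptions

**Workload model.** In slot $t$, an integer number $a(t)\ge0$ of jobs arrive. Each needs one server for one slot in its window $[t,t+D]$, where $D\ge1$ is an integer. All windows lie in the horizon $[1,T]$.

**Server model.** There are sufficiently many identical servers. An active server draws one unit of energy per slot, whatever its load. This is the case $c_{idle}=c_{peak}$ of the linear model in [1]. Starting a server costs $\beta_s>0$.

**Generator model.** There are $N\ge0$ identical generators, each with integer capacity $L\ge1$. A generator costs $\beta_g>0$ to start, $c_m>0$ per active slot, and $c_o\ge0$ per unit of energy. We choose the unit of money so that $c_o+c_m/L=1$.

**Grid model.** The price satisfies $1\le p(t)\le\rho$, where $\rho\ge2$. A *constant price* means $p(t)=\rho$ for all $t$. If prices can fall to some $P_{\min}\in(0,1)$, treating the prices below 1 as 1 loses at most a further factor $1/P_{\min}$.

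**Length of deferral.** We call the hardware parameters *admissible* if

$$\beta_s\le D\qquad\text{and}\qquad \beta_g/c_m\le D. \tag{1}$$

These two quantities are the break-even times of a server and a generator. In the experiments of [1] they are about 3 hours and 20 hours, so a one-day deadline satisfies (1).

### 2.2 Problem Formulation

With $x$ active servers and $y$ active generators, the cheapest way to supply a slot costs

$$\psi(y,p,x)=c_my+c_o\min\{x,Ly\}+p\,[x-Ly]^+ .$$

Note that $\psi(y,p,x)\ge x$. We choose integers $x(t)\ge0$ and $0\le y(t)\le N$, with $x(0)=y(0)=0$, to minimize

$$\sum_{t=1}^T\Big\{\psi(y(t),p(t),x(t))+\beta_s[x(t)-x(t-1)]^++\beta_g[y(t)-y(t-1)]^+\Big\}.$$

A schedule is feasible if the jobs can be assigned to slots in their windows with at most $x(t)$ jobs in slot $t$. Whenever such an assignment exists, serving the oldest jobs first finds one, since this is the earliest-deadline-first rule. An online algorithm therefore only has to choose $x(t)$ and $y(t)$.

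We write OPT for the offline optimal cost and put $\delta=D/(w+1)$. Logarithms are to base 2. All hidden constants are absolute.

## 3 Lower Bounds

Each bound below holds for every $\rho$, $D$ and $w$ in the stated range, with hardware parameters that depend on these three numbers.

### 3.1 Time-Varying Prices

**Theorem 1.** *Let $\delta\ge\rho$. For every $N$ there are admissible parameters for which every deterministic algorithm has competitive ratio $\Omega(\min\{\rho,(\rho\delta)^{1/3}\})$.*

*Proof.* See Appendix A. ∎

The price may turn out to be low near the deadline, so an $R$-competitive algorithm can afford only $O(R)$ early server starts. The adversary answers each start with a high price. Some cheap stretch of length $\Omega(D/R)$ then goes unused by the algorithm, and the optimum exploits it.

**Theorem 2.** *Let $\delta\ge\rho$. For every $N$ there are admissible parameters for which every randomized algorithm has competitive ratio $\Omega(\min\{\rho,\sqrt{\rho\log\delta}\})$.*

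*Proof.* See Appendix B. ∎

Here the prices are random. An online algorithm spreads each startup cost over a cheap stretch of typical length. The optimum uses the longest stretch, which is longer by a factor of order $\log\delta$.

### 3.2 A Constant Price

**Theorem 3.** *There are admissible parameters with $N=1$ for which every randomized algorithm has competitive ratio $\Omega(\min\{\sqrt\rho,\delta\})$, even if the price is constant.*

*Proof.* See Appendix C. ∎

Unused generator capacity cannot be recovered later. To use all of it for a small batch, the algorithm must start many servers. If it does not, a later burst can push part of the work onto the grid.

## 4 Online Algorithms for Hybrid Data Centers

DEFON is willing to spend $O(\theta)$ per job, for a parameter $\theta$ with

$$10\le\theta\le\rho,\qquad \theta^2\ge2\rho. \tag{2}$$

It runs three groups of servers. An *on-site pool* grows with the backlog. *Trials* try to clear the backlog while power is cheap. *Rescue servers* run the jobs that are about to miss their deadlines. Define

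$$\tau=\lceil\beta_s/\theta\rceil,\quad \tau_0=\lceil\beta_s/\rho\rceil,\quad D'=D-\tau_0+1,\quad n=\lceil D/\tau\rceil,\quad x_0=\lceil c_m/\theta\rceil,$$

$$S(x)=(\beta_s+1)x+(\beta_g+c_m)\lceil x/L\rceil .$$

The quantity $S(x)$ bounds the cost of starting $x$ servers on on-site power and running them for one slot. A pool of at least $x_0$ servers justifies the sunk cost of a generator. Since $c_m\le L$, we have $x_0\le L$.

### 4.1 Online Algorithm DEFON

The algorithm keeps a virtual queue of jobs in arrival order. The *age* of a job is the current slot minus its arrival slot. An instruction to delete more jobs than are present empties the queue.

**Algorithm 1: DEFON in slot $t$.**

1. Append the new jobs. Let $Q(t)$ be the resulting queue length.
2. Set $\sigma(t)=0$ if the queue was empty at the end of slot $t-1$, and $\sigma(t)=\sigma(t-1)$ otherwise. If some larger integer $x\in[x_0,NL]$ has $S(x)\le\theta Q(t)$, raise $\sigma(t)$ to the largest such $x$. Run $\sigma(t)$ pool servers on $\lceil\sigma(t)/L\rceil$ generators, and delete the first $\sigma(t)$ jobs.
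3. Start or continue a trial as described in Section 4.2. If a trial succeeds in this slot, delete those of its claimed jobs that are still in the queue.
4. Let $k$ be the number of remaining jobs of age $D'$. Run $\lceil k/\tau_0\rceil$ rescue servers on grid power in slots $t,\dots,t+\tau_0-1$. Put $\ell(t)=\tau_0\lceil k/\tau_0\rceil$ and delete the first $\ell(t)$ jobs.

The output $(x(t),y(t))$ is the sum over the three groups. Both $\psi$ and the startup costs are subadditive, so we may bound the costs of the groups separately.

### 4.2 Trials

Divide time into *rounds* of $\tau$ slots. Let $q_i$ be the value of $Q$ in the first slot of round $i$. No trial is run if $q_i<\tau$. Otherwise put $M_i=\lceil q_i/\tau\rceil\le2q_i/\tau$.

A trial of size $m\le M_i$ runs $m$ additional servers from the start of the round. It *claims* the first $\min\{q_i,m\tau\}$ of the $q_i$ jobs. It is *full* if $m=M_i$.

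To power a trial we use the following known result. For one generator that is initially off, the online algorithm CHASE without look-ahead meets any finite sequence of demands in $[0,L]$ at no more than three times the optimal cost ([2]; also Theorem 7 of [1] with $w=0$).

If $m\le L$ and $N\ge1$, the trial uses CHASE until the first slot of the round with $\sigma(t)>0$, and only the grid from that slot on. Otherwise it uses only the grid. Thus at most $N$ generators are ever active.

A trial is stopped just before any slot that would take its power cost, including generator startups, above $6\theta\tau m$. If it is never stopped, it *succeeds* in the last slot of the round. Since $\beta_s\le\theta\tau$, a trial costs at most $7\theta\tau m$ in total.

We use two properties of a round.

- A round is *cheap* if its prices sum to at most $2\theta\tau$. Every trial in a cheap round succeeds, because its power cost is at most three times the cost of using the grid alone.
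- Round $i$ is *good* if $q_i\ge\tau$ and a full trial would succeed. This does not depend on whether a trial is run in that round, since a trial affects the queue only after the last $\sigma(t)$ of the round is fixed. The algorithm can determine goodness at the end of the round, and at its start if $\tau\le w+1$.

DEFON uses one of four rules in the rounds with $q_i\ge\tau$.

- **Rule N** (constant price). Run no trials.
- **Rule F** ($\tau\le w+1$). Run a full trial exactly in the good rounds.
- **Rule R** ($\tau>w+1$, randomized). Let $j$ be the number of consecutive good rounds just before round $i$. Run a full trial with probability $\pi_i=\min\{1,2^j/n\}$, using a fresh coin.
- **Rule G** ($\tau>w+1$, deterministic). Let $s_i=\lceil M_i/n\rceil$ if $i$ is a multiple of $\lceil n/\theta\rceil$, and $s_i=0$ otherwise. Let $m'$ be the size of the successful trial in round $i-1$, or 0 if there was none. Run a trial of size $m_i=\min\{M_i,\max\{2m',s_i\}\}$, where size 0 means no trial.

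**Proposition 1.** *The schedule of DEFON is feasible.*

*Proof.* Every job leaves the queue by age $D'$. A job deleted in step 2 is assigned to a pool server in that slot. A job deleted in step 3 was in the queue throughout the round, so it can be assigned to one of the trial's $m\tau$ server-slots. A job deleted in step 4 has deadline at least $t-D'+D=t+\tau_0-1$, so it can be assigned to one of the $\ell(t)$ rescue server-slots. ∎

### 4.3 Competitive Ratio

**Theorem 4.** *In the model of Section 2, for all admissible parameters and every $w\ge0$, there is*

*(a) a deterministic algorithm with ratio $O(\min\{\rho,(\rho\max\{\delta,\rho\})^{1/3}\})$;*

*(b) a randomized algorithm with ratio $O(\min\{\rho,\sqrt{\rho\log(2+\delta)}\})$;*

*(c) for a constant price, a deterministic algorithm with ratio $O(\sqrt\rho)$.*

*Proof.* See Appendix D. ∎

All three bounds come from one trade-off. Suppose the trials need $\Lambda$ consecutive favorable rounds to clear the backlog. Then the ratio is $O(\theta+\rho\Lambda/\theta)$. Rule R has $\Lambda=O(\log(2+\delta))$. Rule G must also wait between attempts, which adds $O(\delta/\theta)$ to $\Lambda$.

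Theorems 1–4 together give Table 1. If $N=0$ and the price is constant, we can rescale the price to 1 and apply part (a) with $\rho=2$. The ratio is then $O(1)$, so the growth in Theorem 3 is due to the generator.

## 5 Related Work

Server provisioning without deferral is studied in [4, 5, 6]. Generator scheduling for a given demand is studied in [2], with improved look-ahead bounds in [3]. The joint problem, and the question addressed here, come from [1]. Adnan et al. [7] allow deferral in server provisioning, with a time-invariant operating cost and no generators.

Choosing when to buy at a changing price is the subject of online search [8]. Without startup costs, the minimization version has a ratio of the order of the square root of the price ratio, even with randomization [9]. Our use of a spending threshold $\theta$, and of a cheap or an expensive ending in the lower bounds, follows that literature.

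The closest work on changing prices is that of Lechowicz et al. on pause and resume [10] and on conversion with switching costs [11], later extended to streams of demand [12]. The problems in [10, 11] have a single workload and no generators. Their tight ratios are uniform in the horizon, and become linear in the price ratio when the switching cost is comparable to the price spread. The adversary that raises the price whenever the algorithm switches on, which we use in Theorem 1, appears in [10]. Our results add the tight dependence on deadline and look-ahead, and the resulting gap between deterministic and randomized algorithms. They also cover generators with limited capacity and startup costs.

Rule G uses the standard doubling technique. The geometrically growing probabilities of Rule R resemble those of randomized ski rental [13].

## 6 Conclusions

For deferrable unit jobs and fixed-power servers, under (1) and with $\delta\ge\rho$, we have found the optimal order of the competitive ratio in a hybrid data center. The linear dependence on $\rho$ can be reduced unless deadlines are very long compared with the look-ahead. It cannot be reduced below $\sqrt\rho$, even at a constant price.

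The lower bounds apply to any model that contains ours, but they say nothing about the case $D=0$ of [1]. The upper bounds do not cover load-dependent power, job-dependent deferral limits, or deadlines shorter than the break-even times. These cases remain open, as does the optimal order for changing prices when $\delta<\rho$. We have not optimized the constants.

# Appendix

Throughout, $\beta=\beta_s$ and $u=w+1$. Each lower-bound proof defines an integer $R$ of the claimed order and rules out an $R$-competitive algorithm. We may assume $R\ge1$, since otherwise the claim follows from the fact that every ratio is at least 1.

## A Proof of Theorem 1

We first describe a setting that is also used in Appendix B. For an integer $\beta\le D/3$, release $\beta$ jobs in slot 1 and none later. Set $T=D+1$, $c_o=0$, $c_m=L=\lceil\rho\beta\rceil$ and $\beta_g=1$. These parameters are admissible.

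Capping $x(t)$ at $\beta$ preserves feasibility and does not increase the cost. After capping, a slot on grid power costs at most $\rho\beta\le c_m$. We may therefore assume that the algorithm uses no generator.

If the price is 1 in $\lambda$ consecutive slots, then $\lceil\beta/\lambda\rceil$ servers can run all the jobs there. Hence

$$\mathrm{OPT}\le\beta\lceil\beta/\lambda\rceil+\beta\le\beta(2+\beta/\lambda),\qquad\text{and}\qquad \mathrm{OPT}\le2\beta\ \text{ if }\lambda\ge\beta. \tag{3}$$

Now let

$$R=\big\lfloor\min\{\rho,(\rho\delta)^{1/3}\}/24\big\rfloor,\qquad \beta=8Ru,\qquad h=\lceil D/3\rceil .$$

Since $\rho u\le D$, we have $\beta\le D/3$. Suppose that a deterministic algorithm is $R$-competitive.

For $t\le h$, set $p(t)=\rho$ if $t>u$ and $x(t-u)\ge1$, and $p(t)=1$ otherwise. This is well defined, because the algorithm chooses $x(t-u)$ before it sees $p(t)$. Slots $h+1,\dots,h+w$ have price $\rho$. The remaining slots, of which there are at least $D/3$, all have price 1 (the *cheap ending*) or all have price $\rho$ (the *expensive ending*). The decisions in $[1,h]$ are the same for both endings.

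**Cheap ending.** By (3), $\mathrm{OPT}\le2\beta$. The algorithm therefore spends at most $2R\beta$ in $[1,h]$. It makes at most $2R$ server starts there, and uses at most $2R\beta/\rho\le\beta/4$ server-slots at price $\rho$.

Within $[1,h]$, only the first $u$ slots of a server's uninterrupted run can have price 1. This gives at most $2Ru=\beta/4$ further server-slots. So the algorithm uses at most $\beta/2$ server-slots in $[1,h]$.

**Expensive ending.** At least $\beta/2$ jobs remain after slot $h$, and the algorithm pays at least $\rho\beta/2$.

The expensive slots in $[1,h]$ are a shift of slots in which the algorithm was active. They number at most $\beta/2\le D/6$ and form at most $2R$ intervals. Some stretch of price 1 thus has length at least $(D/6)/(2R+1)\ge D/(18R)$. By (3), $\mathrm{OPT}\le\beta(2+144R^2/\delta)$. Competitiveness now gives

$$\frac\rho2\le2R+\frac{144R^3}{\delta}\le\frac\rho{12}+\frac\rho{96},$$

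a contradiction. ∎

## B Proof of Theorem 2

We may assume that $\rho$ exceeds a large absolute constant. Use the setting of Appendix A with

$$F=\lfloor\delta/2\rfloor,\qquad k=\lfloor\tfrac12\log F\rfloor,\qquad R=\big\lfloor\min\{\rho,\sqrt{\rho k}\}/100\big\rfloor,\qquad \beta=32Ru\le D/3 .$$

Divide the first $h=Fu$ slots into $F$ frames of $u$ slots. Each frame independently has price 1 or $\rho$, each with probability $1/2$. The next $2u$ slots have price $\rho$. The remaining slots, at least $D/3$ of them, form a cheap or an expensive ending.

Suppose that an algorithm is $R$-competitive, and let $Z=\sum_{t\le h}x(t)$. The distribution of $Z$ is the same for both endings. Expectations below are over the prices and the algorithm's coins.

**Cheap ending.** For $t\le h$, the price $p(t+2u)$ is independent of $x(t)$ and has mean at least $\rho/2$. Also, $x(t)$ is at most $x(t+2u)$ plus the number of server shutdowns in slots $t+1,\dots,t+2u$. Each shutdown is counted for at most $2u$ values of $t$, and there are no more shutdowns than starts. Therefore

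$$\frac\rho2\,\mathbb E Z\le\mathbb E\sum_{t\le h}p(t+2u)x(t)\le\mathbb E[\text{energy cost}]+\frac{2u\rho}{\beta}\,\mathbb E[\text{startup cost}]\le\frac{\rho}{16R}\,\mathbb E[\text{cost}] .$$

By (3), the expected cost is at most $2R\beta$. Hence $\mathbb EZ\le\beta/4$.

**Expensive ending.** The expected cost is at least $\rho(\beta-\mathbb EZ)\ge3\rho\beta/4$.

Consider $\lfloor F/k\rfloor$ disjoint groups of $k$ consecutive frames. Each group has price 1 throughout with probability $2^{-k}\ge F^{-1/2}$. The probability that no group does is at most $\exp(-\lfloor F/k\rfloor/\sqrt F)$. Since $F\ge\rho/3$ and $\rho$ is large, this is at most $1/(\rho+1)$.

We always have $\mathrm{OPT}\le(\rho+1)\beta$. With (3), this gives $\mathbb E\,\mathrm{OPT}\le\beta(3+32R/k)$. Competitiveness would imply

$$\frac{3\rho}4\le3R+\frac{32R^2}{k}\le0.04\rho ,$$

a contradiction. Since $k=\Theta(\log\delta)$, the theorem follows. ∎

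## C Proof of Theorem 3

Let $R=\lfloor\min\{\sqrt\rho,\delta\}/128\rfloor$ and choose the admissible parameters

$$N=1,\quad L=32R,\quad c_m=1,\quad c_o=1-1/L,\quad \beta_g=1,\quad \beta=D .$$

Then $Lu\le D/4$. Put $h=\lceil D/L\rceil$, so that $w<h\le2D/L$, and let $T=h+D+1$.

In the first input, $D$ jobs arrive in slot 1. In the second, $L(D+1)$ further jobs arrive in slot $h+1$. An algorithm cannot tell the inputs apart in slots $1,\dots,h-w$. Suppose it is $R$-competitive, and let $Z=\sum_{t\le h-w}x(t)$.

**First input.** One server and the generator finish the jobs at cost at most $4D$. The algorithm pays at least $D\max_t x(t)$ in startups. Thus $\mathbb E\max_tx(t)\le4R$, and $\mathbb EZ\le4Rh\le D/4$.

**Second input.** Running $L$ servers and the generator throughout is feasible and costs $LD+1+LT\le5LD$.

After slot $h-w$, the generator can supply at most $L(D+1+w)\le L(D+1)+D/4$ units. The algorithm therefore buys at least $3D/4-Z$ units from the grid, at expected cost at least $\rho D/2$. Competitiveness would give $\rho/2\le160R^2$, which contradicts $R\le\sqrt\rho/128$. ∎

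## D Proof of Theorem 4

We first record some facts about the optimum and bound the cost of the pool and the trials. We then state a bound on the rescued work, derive the theorem, and prove that bound.

Extend the input beyond $T$ with no arrivals and price $\rho$, and let DEFON continue. This can only increase its cost. Fix an optimal schedule $(x^*,y^*)$, taken to be zero outside $[1,T]$. Let $W$ be the total number of jobs. Since $\psi(y,p,x)\ge x$, we have $W\le\mathrm{OPT}$. We use the following facts about the rounding:

$$\tau_0-1<\beta/\rho,\qquad \tau-1<\beta/\theta,\qquad \theta<\beta\le\theta\tau<2\beta\ \text{ if }\tau\ge2. \tag{4}$$

Divide time into *blocks* of $D$ slots. Let $C_b^*$ be the cost of the optimum in block $b$, and put

$$B_b=4(C^*_{b-1}+C^*_b+C^*_{b+1}),\qquad\text{so that}\qquad\sum_bB_b\le12\,\mathrm{OPT}.$$

Let $X_b$ and $Y_b$ be the maxima of $x^*$ and $y^*$ over these three blocks. For a slot $t$ in block $b$, write $B(t)=B_b$.

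**Lemma 1.** *For every block, $(\beta+1)X_b+(\beta_g+c_m)Y_b\le B_b$. If $t$ lies in block $b$ and $Q(t)>0$, then $X_b\ge1$, $\beta\le B_b$ and $Q(t)\le3DX_b$.*

*Proof.* Take a slot $t$ in block $b$, and number the servers so that servers $1,\dots,x^*(t)$ are the active ones. Each of them either was started in the $D$ slots ending at $t$, or was active in all of those slots. By (1) and $\psi\ge x$, the optimum pays at least $\beta x^*(t)$ in these $D$ slots. This interval can reach into block $b-1$, so for the three blocks that define $X_b$ it can reach into block $b-2$.

To cover that block as well, we enlarge the definition above and from now on use

$$B_b=4(C^*_{b-2}+C^*_{b-1}+C^*_b+C^*_{b+1}),\qquad\sum_bB_b\le16\,\mathrm{OPT}. \tag{5}$$

The lemma and everything below refer to (5). We have shown $\beta X_b\le B_b/4$. The same argument for generators, using $\beta_g\le c_mD$, gives $\beta_gY_b\le B_b/4$. The cost of a single slot gives $X_b\le B_b/4$ and $c_mY_b\le B_b/4$. Adding the four bounds proves the first claim.

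The jobs counted in $Q(t)$ arrived in $[t-D,t]$, and the optimum runs them in $[t-D,t+D]$. Hence $Q(t)\le(2D+1)X_b$, and the other claims follow. ∎

**Lemma 2.** *Under each rule, the expected cost of the pool and the trials is $O(\theta)\,\mathrm{OPT}$.*

*Proof.* **Pool.** Cut time after every slot that ends with an empty queue. Within each resulting period, $\sigma$ is nondecreasing. Let $\bar\sigma$ be its final value. The startups and the last slot of the period together cost at most $S(\bar\sigma)$, which is at most $\theta$ times the number of jobs in the period.

In every other slot with $\sigma(t)>0$, the pool deletes $\sigma(t)$ jobs and costs at most $\sigma(t)+c_m\le2\theta\sigma(t)$. The pool therefore costs at most $3\theta W$.

**Trials.** A job is claimed by at most one successful trial. A job is also counted in at most $n+1$ of the numbers $q_i$, so $\sum_iq_i\le2nW$. A full trial costs at most $14\theta q_i$. Under Rule F, all trials succeed and so cost at most $14\theta W$ in total.

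Under Rule R, set $\pi_i=0$ when $q_i<\tau$. Let $A_i$ count the arrivals after the first slot of round $i-1$, up to and including the first slot of round $i$. Then $q_i\le q_{i-1}+A_i$, and

$$\pi_iq_i\le q_i/n+2\pi_{i-1}q_{i-1}\mathbf 1[\text{round }i-1\text{ is good}]+A_i .$$

Whether a round is good is determined by the input and the coins of earlier rounds. Hence $\mathbb E\sum_i\pi_iq_i\mathbf 1[\text{round }i\text{ is good}]$ equals the expected number of jobs claimed by successful trials, which is at most $W$. It follows that $\mathbb E\sum_i\pi_iq_i\le5W$, so the trials cost at most $70\theta W$ in expectation.

Under Rule G, a successful trial of size $m$ claims at least $m\tau/2$ jobs. Therefore

$$\theta\tau\sum_im_i\le4\theta W+\theta\tau\sum_is_i .$$

Here $\tau\ge2$, so a nonzero $s_i$ satisfies $\theta\tau s_i\le2\beta+2\theta q_i/n$. Rounds with $s_i>0$ begin at least $D/\theta$ slots apart, so at most $\theta+1$ of them begin in any block $b$. If one does, then $\beta\le B_b$ by Lemma 1. The total cost is $O(\theta)(W+\sum_bB_b)$. ∎

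Define

$$\Lambda=\begin{cases}1&\text{under Rules N and F},\\ \lceil\log n\rceil+1&\text{under Rule R},\\ \lceil n/\theta\rceil+\lceil\log(6n^2)\rceil&\text{under Rule G}.\end{cases}$$

Under Rule G we assume in addition that $\theta^3\ge2\rho^2$.

**Lemma 3.** *For every outcome of the coins, $\sum_t\ell(t)=O(\theta/\rho+\Lambda/\theta)\,\mathrm{OPT}$.*

### D.1 Deriving the Theorem

A rescue server costs at most $\beta+\rho\tau_0\le2\rho\tau_0$. The total rescue cost is thus at most $2\rho\sum_t\ell(t)$.

First consider the algorithm that performs only steps 1 and 4. Here $\ell(t)$ exceeds the number of deleted jobs only if the queue is emptied, and then by less than $\beta/\rho$. Two such slots are more than $D'\ge D/2$ apart, so a block contains at most two of them. By Lemma 1, the cost is at most $2\rho W+4\sum_bB_b=O(\rho)\,\mathrm{OPT}$. We use this algorithm if $\rho<100$ or if the value of $\theta$ chosen below exceeds $\rho$.

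Otherwise each choice below satisfies (2), and Lemmas 2 and 3 give the ratio $O(\theta+\rho\Lambda/\theta)$. Note that $n\le\lceil\delta\rceil$ when $\tau>w+1$.

(a) Let $\bar\delta=\max\{\delta,\rho\}$ and $\theta=(2\rho\bar\delta)^{1/3}$, so that $\theta^3\ge2\rho^2$. Use Rule F or G, according to $\tau$. Then $\Lambda=O(\bar\delta/\theta+\log\bar\delta)$. Since $\rho\log\bar\delta\le\rho^{2/3}\bar\delta^{1/3}\log\bar\delta=O(\theta^2)$, the ratio is $O(\theta)$.

(b) Let $\theta=\sqrt{2\rho\log(2+\delta)}$ and use Rule F or R. Then $\Lambda=O(\log(2+\delta))$, and the ratio is $O(\theta)$.

(c) Let $\theta=\sqrt{2\rho}$ and use Rule N. The ratio is $O(\sqrt\rho)$. ∎

### D.2 Proof of Lemma 3

Call slot $t$ *heavy* if $Q(t)>\theta B(t)/\rho$. We reduce Lemma 3 to the following statement, which is proved in Section D.3.

**Lemma 4.** *Let $K$ be an interval of heavy slots inside block $b$. Suppose that $\sigma$ is nondecreasing on $K$ and that no round contained in $K$ has a successful full trial. Then*

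$$\sum_{t\in K}\big(x^*(t)-\sigma(t)\big)\le12\Lambda B_b/\theta .$$

Jobs always leave the queue in arrival order. Call a job *old* if its age is at least $\tau$. Call slot $t$ *calm* if at most $\theta B(t)/\rho$ of the $Q(t)$ jobs are old. Slot 1 is calm, as is every slot that follows an empty queue. A slot that is not calm is heavy.

Put $H=D'-\tau+1$. By (1), (2) and (4), $H\ge D-2\beta/\theta\ge D/2$. In particular $D'\ge\tau$.

**Rescues soon after a calm slot.** Let $r$ be calm, and let $d$ be the last slot of the interval $[r,r+H-1]$ with $\ell(d)>0$, if there is one. The jobs of age $D'$ in slot $d$ were already old in slot $r$. Every earlier rescue in the interval deleted its full quota of jobs, all of them ahead of these jobs in the queue. Hence

$$\sum_{t=r}^{r+H-1}\ell(t)\le\theta B(r)/\rho+\tau_0-1\le2\theta B(r)/\rho .$$

Split each block into two parts of at most $H$ slots. In each part, the intervals of the first and last calm slots cover the intervals of all its calm slots. The rescues in all these intervals therefore total at most $(8\theta/\rho)\sum_bB_b$.

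**Other rescues.** Cut time just before each calm slot. It remains to treat the pieces that begin at a calm slot $r$ and have their last rescue in a slot $d\ge r+H$. These pieces are longer than $D/2$, so each block meets at most three of them.

Let $I=[r,d]$ if $r$ is heavy, and $I=[r+1,d]$ otherwise. All slots of $I$ are heavy. The queue is nonempty at the end of each of the slots $r,\dots,d-1$, so $\sigma$ is nondecreasing on $I$.

No round contained in $I$ has a successful full trial. If such a round ended before $d$, the next slot would have no old job and would be calm. If it ended at $d$, no job of age $D'\ge\tau$ would remain to be rescued.

During $I$, the pool always deletes its full quota, and so does every rescue before slot $d$. All these jobs arrived by slot $d-D'$, because a job that arrived in that slot is still present in step 4 of slot $d$. Thus at least

$$\sum_{t\in I}\big(\sigma(t)+\ell(t)\big)-(\tau_0-1)$$

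jobs that arrived by slot $d-D'$ are deleted during $I$.

All but $\theta B(r)/\rho$ of these jobs arrived no earlier than $\tau-1$ slots before $I$ begins. If $r$ is heavy, this holds because $r$ is calm. Otherwise it holds because $Q(r)\le\theta B(r)/\rho$. The optimum must run those jobs in $I$, in the $\tau-1$ slots before $I$, or in the $\tau_0-1$ slots after $I$.

By (4) and Lemma 1, these two extensions hold at most $B(r)/\theta+B(d)/\rho$ jobs. Also $\tau_0-1\le B(d)/\rho$ and $1/\theta\le\theta/\rho$. We obtain

$$\sum_{t\in I}\ell(t)\le\sum_{t\in I}\big(x^*(t)-\sigma(t)\big)+\frac{2\theta}\rho\big(B(r)+B(d)\big).$$

Apply Lemma 4 to the intersection of $I$ with each block, and sum over the pieces. The result is $O(\Lambda/\theta+\theta/\rho)\sum_bB_b$. With (5), this proves Lemma 3. ∎

### D.3 Proof of Lemma 4

Assume $K$ is nonempty, and write $B,X,Y$ for $B_b,X_b,Y_b$. Then $X\ge1$, and by (2) every $t\in K$ satisfies

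$$\theta Q(t)>\theta^2B/\rho\ge2B. \tag{6}$$

**Step 1: the servers that the pool does not match.** We define a subinterval $K'\subseteq K$ and a function $e\ge0$ such that $\sum_K(x^*-\sigma)\le\sum_{K'}e$.

*Case 1: $Y=0$ or $X\ge x_0$.* Let $z=\min\{X,LY\}$. Either $z=0$, or $x_0\le z\le NL$ and $S(z)\le B<\theta Q(t)$. In both situations $\sigma(t)\ge z$ on $K$. Take $K'=K$ and $e(t)=[x^*(t)-LY]^+$. The optimum pays at least $p(t)e(t)$ in slot $t$.

*Case 2: $Y\ge1$ and $X<x_0$.* Once $\sigma$ is positive, it is at least $x_0>X$. Let $K'$ be the initial part of $K$ on which $\sigma=0$, and take $e(t)=x^*(t)$.

Here $c_m>\theta X\ge\theta$, so $x_0<2c_m/\theta$. For $t\in K'$ the pool does not start, and so

$$\theta Q(t)<S(x_0)\le(\beta+1)x_0+B .$$

With (6), this gives $\theta Q(t)<2(\beta+1)x_0$. If $\tau\ge2$, then $\beta>10$, and therefore

$$\theta^2Q(t)<5\beta c_m\qquad(t\in K'). \tag{7}$$

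In both cases the optimum pays at least $\min\{p(t),\theta\}\,e(t)$ in each slot of $K'$. In Case 2 this holds because it either uses only the grid or pays $c_m>\theta x^*(t)$.

Under Rule N, $p(t)=\rho\ge\theta$. Under Rule F with $\tau=1$, every slot of $K'$ is a round that is not good, hence not cheap, so $p(t)>2\theta$. In these two situations $\sum_{K'}e\le B/\theta$ and the lemma follows.

From now on $\tau\ge2$ and the rule is F, R or G. By (4), (6) and Lemma 1, every round $i$ contained in $K'$ satisfies

$$q_i\ge\tau,\qquad X\le M_i\le6nX,\qquad \beta_g\le\theta\tau M_i. \tag{8}$$

**Step 2: unfavorable rounds are frequent.** Take $\Lambda$ consecutive rounds in $K'$.

Under Rules F and R, one of them is not good. Otherwise the last would run a full trial with probability 1, and the trial would succeed.

Under Rule G, one of them is not cheap. Otherwise, one of the first $\lceil n/\theta\rceil$ rounds runs a trial of size at least $X/n$, by (8). All these trials succeed, and the size at least doubles in each round until a trial is full. By (8), that happens within $\lceil\log(6n^2)\rceil$ further rounds, contrary to the hypothesis.

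**Step 3: the optimum pays in these rounds.** Let $J$ be a round found in Step 2. Let $C^*(J)$ be the cost of the optimum in $J$, and let $e_J=\min_{t\in J}e(t)$. We claim that

$$C^*(J)\ge\beta e_J. \tag{9}$$

We may assume $e_J\ge1$. Under every rule, $J$ is not cheap, so its prices sum to more than $2\beta$. This proves (9) in Case 1.

*Case 2, Rule G.* Since the slots of $K'$ are heavy, (7) gives $c_m>\theta^3B/(5\beta\rho)$. The number of slots of block $b$ in which the optimum runs a generator is therefore at most

$$\frac{B}{4c_m}<\frac{5\beta\rho}{4\theta^3}\le\frac\beta\rho .$$

These slots contribute at most $\beta$ to the price sum of $J$. The other slots of $J$ contribute more than $\beta$, and in each of them the optimum buys at least $e_J$ units from the grid. This proves (9).

*Case 2, Rules F and R.* Let $M$ be the size of a full trial in $J$, and let $q$ be the value of $Q$ in its first slot. By (7),

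$$M\le2\theta q/\beta<10c_m/\theta\le L .$$

Also $N\ge Y\ge1$, and $\sigma=0$ on $J$. The full trial would thus use CHASE throughout the round, and it would fail. Since CHASE is 3-competitive, every way to power $M$ servers through $J$ with one generator, initially off, costs more than $2\theta\tau M$.

One such way is to run the generator exactly when $y^*(t)\ge1$. Since $e_J\le X\le M$, this costs at most $\beta_g+(M/e_J)\,C^*(J)$. By (8), $C^*(J)\ge\theta\tau e_J\ge\beta e_J$. This proves (9).

**Step 4: summation.** Let $G=(\Lambda+1)\tau\le4\Lambda\beta/\theta$. Cut $K'$ into segments of $G$ slots and a shorter remainder. Each segment contains $\Lambda$ whole rounds, and hence a round $J$ that satisfies (9). On that segment, $e$ is at most $e_J$ plus the total variation of $x^*$ over the segment.

By (9), the values $e_J$ sum to at most $C_b^*/\beta$. The upward variation of $x^*$ in block $b$ is at most $C_b^*/\beta$, so its total variation is at most $2C_b^*/\beta+X$. The remainder contributes at most $GX$. Therefore

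$$\sum_{t\in K'}e(t)\le G\Big(\frac{3C_b^*}\beta+2X\Big)\le\frac{3GB}\beta\le\frac{12\Lambda B}\theta .$$

This proves Lemma 4 and completes the proof of Theorem 4. ∎
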